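# Distributional Reinforcement Learning with Non-contractive Kernels: Sharp Error Bounds from Bellman Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributional reinforcement learning with the maximum mean discrepancy (MMD) as its loss. Existing guarantees need a kernel under which the distributional Bellman operator contracts. The Gaussian kernel, the usual choice in practice, lacks this property, and it has been open how well its Bellman residual controls the error. We settle this question with matching upper and lower bounds, for a class that contains the Gaussian, Laplace, Matérn and integrable inverse multiquadric kernels. With bounded $d$-dimensional rewards and discount factor $\gamma$, a residual of size $\epsilon$ allows a worst-case error of exact order $\epsilon\,\ell(\epsilon)^{d/2}/(1-\gamma)$ in MMD and $\epsilon\,\ell(\epsilon)^{d/2+p}/(1-\gamma)$ in the $p$-th moment. The function $\ell$ is explicit and grows at most logarithmically. For the Gaussian kernel it has order $\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}$. It follows that fitted evaluation with this kernel, over a finite Bellman-complete class, estimates a scalar value function at the exact worst-case rate $n^{-1/2}(\log n/\log\log n)^{3/4}$. It also follows that dynamic programming with $m$ weighted particles recovers each moment with an error exponentially small in $m^{1/d}$, whereas the contractive energy distance can have polynomial error.

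## 1 INTRODUCTION

A reinforcement learning (RL) agent is judged by its return, the discounted sum of its rewards. Distributional RL learns the law of the return instead of only its mean (Bellemare et al., 2017). It therefore needs a loss that compares a candidate law with its Bellman target. The squared maximum mean discrepancy (MMD; Gretton et al., 2012) is a convenient choice. It has a closed form for particles, gives unbiased gradients from sampled targets, and applies to vector rewards.

This paper concerns the kernel inside the MMD. The kernels used in practice differ from those covered by theory, and we determine what the practical ones guarantee.

### 1.1 Contraction Under MMD

Nguyen-Tang et al. (2021) introduced MMD-based distributional RL. They proved that the Bellman operator contracts for shift-invariant, scale-sensitive kernels such as $-|z-z'|^a$, and showed by example that contraction fails for the Gaussian kernel. Yet their Atari results use a mixture of Gaussian kernels, as do those of Zhang et al. (2021) for vector rewards. They left open what approximate form of contraction such kernels might have.

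Later work has developed the contractive side. Killingberg and Langseth (2023) established contraction for the multiquadric kernel. Wiltzer et al. (2024) analyzed particle and categorical algorithms for homogeneous kernels in several dimensions. Hong et al. (2024) showed that a residual averaged over the data distribution bounds the error, provided that the distance is scale-sensitive. Most recently, Debes and Tuytelaars (2026) reduced contraction to a conditional positive definiteness criterion and found further kernels that meet it. None of these results bounds the error by a Gaussian-kernel residual.

### 1.2 Error Bounds Without Contraction

There are two known obstacles. First, one cannot usefully pass through the contractive Wasserstein distance: for a smooth kernel, no power of the MMD bounds it over all distributions on a ball (Vayer and Gribonval, 2023). Second, even the mean is problematic, because the Gaussian reproducing kernel Hilbert space contains no nonzero polynomial (Minh, 2010). Dette and Zhigljavsky (2021) connect this fact to the classical moment problem.

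We show that the loss of contraction nevertheless costs at most a polylogarithmic factor, and we find that factor. A signed measure on a short interval can imitate, at low frequencies, a point mass far outside the interval. This effect is known as superoscillation (Aharonov et al., 1990; Berry, 1994). We call the largest distance that can be imitated at MMD level $\epsilon$ the *reach* $\ell(\epsilon)$ of the kernel. Discounting can amplify an error until it has shrunk this distance to the kernel's bandwidth. After that, the error decays geometrically.

The upper bounds use two existing tools. One is the construction of cutoff functions from convolutions of uniform distributions (Ingham, 1934). The other is the balance between Taylor remainders and polynomial growth used in stable extrapolation (e.g., Batenkov et al., 2019).

### 1.3 Summary

Our results are the following. (1) We determine the worst-case error allowed by a given MMD Bellman residual, with the exact dependence on the residual, the discount factor and the range of the returns. See Section 2. (2) We prove an approximate contraction property, show that it is sharp for smooth kernels, and derive an error propagation bound. See Section 3. (3) We obtain the exact worst-case rate of fitted MMD evaluation, and error bounds for Gaussian-kernel particle methods. See Section 4. To our knowledge, these are the first sharp bounds of this kind for a non-contractive kernel.

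**Table 1:** Scope of guarantees for MMD losses in distributional RL.

| Work | Kernels with a guarantee | Covers the Gaussian kernel |
|---|---|---|
| Nguyen-Tang et al. (2021) | scale-sensitive | ✗ |
| Killingberg and Langseth (2023) | multiquadric | ✗ |
| Wiltzer et al. (2024) | homogeneous | ✗ |
| Hong et al. (2024) | scale-sensitive | ✗ |
| Debes and Tuytelaars (2026) | contractive | ✗ |
| **This paper** | Assumption 2.1 | ✓ |

## 2 BELLMAN RESIDUALS UNDER NON-CONTRACTIVE KERNELS

### 2.1 Background

Fix a Markov decision process (MDP), a target policy $\pi$ and a discount factor $\gamma\in(0,1)$. Let $\mathcal X$ be the measurable space of state-action pairs. Under $\pi$, a pair $X$ produces a reward $R\in\mathbb R^d$ and a next pair $X'$. We write $P$ for the transition kernel from $X$ to $X'$. We assume $|R|\le(1-\gamma)B$ for some $B\ge1$, so that returns lie in the Euclidean ball $\mathbb B=\{|z|\le B\}$.

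A *candidate* is a measurable map $\eta$ from $\mathcal X$ to probability measures on $\mathbb B$. Let $S_{r,c}\nu$ be the image of a measure $\nu$ under $z\mapsto r+cz$, and put $S_c=S_{0,c}$. The distributional Bellman operator

$$(\mathcal T\eta)(x)=\mathbb E\big[S_{R,\gamma}\,\eta(X')\mid X=x\big]$$

maps candidates to candidates. The law $\eta_\pi$ of the return satisfies $\mathcal T\eta_\pi=\eta_\pi$.

Let $\mathcal N$ be the set of differences of two probability measures on $\mathbb B$. Write $\hat\nu(\zeta)=\int e^{\mathrm i\zeta\cdot z}\nu(dz)$ for $\zeta\in\mathbb C^d$. We consider kernels

$$k(z,z')=\int e^{\mathrm i\omega\cdot(z-z')}\lambda(\omega)\,d\omega$$

with an even, integrable spectral density $\lambda\ge0$. The MMD between $\alpha$ and $\beta$ is $\|\beta-\alpha\|_k$, where

$$\langle\nu,\nu'\rangle_k=\iint k\,d\nu\,d\nu',\qquad \|\nu\|_k^2=\int|\hat\nu(\omega)|^2\lambda(\omega)\,d\omega .$$

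We measure errors both in MMD and in moments, using the notation

$$[\nu]_0=\|\nu\|_k,\qquad [\nu]_p=\sup_{|\theta|=1}\Big|\int(\theta\cdot z)^p\,\nu(dz)\Big|\quad(p=1,2,\dots).$$

Thus $[\eta(x)-\eta_\pi(x)]_1$ is the error in the ordinary value function.

### 2.2 Kernels And Their Reach

We ask that the spectrum be comparable to a radial function whose polynomial rate of decay never decreases.

**Assumption 2.1.** There are $\Lambda\ge1$ and a nondecreasing $q:[1,\infty)\to[0,\infty]$ such that

$$\frac{1}{\Lambda\,w(|\omega|)^2}\le\lambda(\omega)\le\frac{\Lambda}{w(|\omega|)^2},\qquad w(u)=\exp\int_1^{\max(1,u)}\frac{q(v)}{v}\,dv .$$

The assumption holds throughout the paper. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the kernel, $d$ and $p$. In particular, these constants do not depend on $\gamma$, $B$ or $\epsilon$.

For $j\ge1$ let $u_j=\inf\{u\ge1:q(u)\ge j\}$, with $\inf\emptyset=\infty$. For $\epsilon\in(0,1]$ define the reach

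$$\ell(\epsilon)=\inf_{N\ge1}\big\{K(N)+B\,\epsilon^{-1/N}\big\},\qquad K(N)=\sum_{j=1}^N\frac1{u_j},\tag{1}$$

where $N$ ranges over the integers. Since $K(N)\le N$, we always have

$$B\le\ell(\epsilon)\le eB+1+\log(1/\epsilon).\tag{2}$$

Table 2 gives the reach of standard kernels. Its entries are verified in Appendix C.1.

**Table 2:** The reach, with $L=\log(1/\epsilon)$.

| Kernel | Order of $\ell(\epsilon)$ |
|---|---|
| Laplace, Matérn | $B$ |
| Inverse multiquadric $(1+\lvert z-z'\rvert^2)^{-a}$, $a>d/2$ | $B+\log(2+L)$ |
| Gaussian, or a finite mixture of Gaussians | $B+\sqrt{L/\log(2+L/B^2)}$ |
| Band-limited, $\lambda=\mathbf 1\{\lvert\omega\rvert\le1\}$ | $B+L/\log(2+L/B)$ |

### 2.3 Sharp Error Bound

The purpose of a contraction is to turn a small residual into a small error. For a non-contractive kernel we ask for this conclusion directly:

> *If a candidate solves the Bellman equation up to $\epsilon$ in MMD, how wrong can it be?*

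Define

$$\Omega_p(\epsilon)=\sup\Big\{\sup_x\,[\eta(x)-\eta_\pi(x)]_p\ :\ \sup_x\|\eta(x)-\mathcal T\eta(x)\|_k\le\epsilon\Big\},$$

where the outer supremum is over all MDPs with the given $\gamma$ and $B$, and all candidates. The next theorem, proved in Appendix A.5, answers the question.

**Theorem 2.2 (Exact order of the error).** *Let $p\ge0$ be an integer, $\gamma\in[1/2,1)$, and $0<\epsilon\le(1-\gamma)^2B^{-d}$. Then*

$$\Omega_p(\epsilon)\asymp\frac{\epsilon\,\ell(\epsilon)^{d/2+p}}{1-\gamma}.$$

*The upper bound holds for all $\gamma\in(0,1)$ and $\epsilon\in(0,1]$.*

For the Gaussian kernel with scalar rewards, as $\epsilon\to0$, this reads

$$\Omega_0(\epsilon)\asymp\frac{\epsilon}{1-\gamma}\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{1/4},\qquad \Omega_1(\epsilon)\asymp\frac{\epsilon}{1-\gamma}\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{3/4}.$$

By (2), every kernel in the class has an error bound that is linear in $\epsilon$ up to logarithms. By (1), the bound is exactly linear if and only if $\sum_j1/u_j<\infty$.

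## 3 APPROXIMATE CONTRACTION

### 3.1 The Effect Of Discounting

Applying $\mathcal T$ for $t$ steps shifts returns, rescales them by $\gamma^t$, and mixes them. Only the rescaling can increase the MMD, so we study it first.

Integrability of $\lambda$ forces $\sup q>d/2$. Fix $s\in(0,1]$ with $s<\sup q-d/2$. We may take $s=1$ for the last three rows of Table 2.

**Theorem 3.1 (Approximate scale-sensitivity).** *Let $\epsilon\in(0,1]$ and $\ell=\ell(\epsilon)$. For all $\nu\in\mathcal N$, $|r|\le B$, $c\in(0,1]$ and integers $p\ge0$,*

$$[S_{r,c}\nu]_p\lesssim(\|\nu\|_k+\epsilon)\,\ell^{d/2+p}\,\varphi_p(c),$$

*where $\varphi_0(c)=\min\{(c\ell)^{-d/2},(c\ell)^s\}$ and $\varphi_p(c)=c$ for $p\ge1$.*

The proof is in Appendix A.2. The first branch of $\varphi_0$ is elementary, and for Gaussian kernels it is the known comparison between bandwidths (Steinwart et al., 2006). It diverges as $c\to0$. The second branch and the moment bounds are what make the errors summable over time.

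The following converse is proved in Appendix A.3.

**Theorem 3.2 (Extremal pairs).** *For each integer $p\ge1$ there is $c_0\in(0,1)$, depending only on $d$ and $p$, with the following property. Whenever $0<\epsilon\le B^{-d}$ and $0<\tau\le c_0\ell(\epsilon)$, some $\nu\in\mathcal N$ satisfies*

$$\|\nu\|_k\le\epsilon,\qquad\int z_1^p\,\nu(dz)\gtrsim\epsilon\,\tau^{d/2+p},\qquad\|S_c\nu\|_k\gtrsim\epsilon\,\tau^{d/2}(c\tau)^p\quad\text{for }0<c\le1/\tau .$$

Suppose that $s=1$ and $\epsilon\le B^{-d}$, and consider two candidates within MMD $\epsilon$ of each other at every $x$. After $t$ Bellman updates their worst-case distance has exact order

$$\epsilon\,\min\big\{\gamma^{-td/2},\ \gamma^t\,\ell(\epsilon)^{d/2+1}\big\}.\tag{3}$$

The upper bound follows from Theorem 3.1 and convexity. For the lower bound, use a single state with zero reward and apply Theorem 3.2 with $p=1$ and $\tau=c_0\min\{\ell(\epsilon),\gamma^{-t}\}$. The distance can therefore grow for about $\log\ell(\epsilon)/\log(1/\gamma)$ steps, after which it decays at rate $\gamma$.

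### 3.2 Propagation Of Errors

We allow residuals to be measured uniformly or on average.

**Assumption 3.3.** One of the following holds.

- (i) $\|\cdot\|_{\rm in}$ and $\|\cdot\|_{\rm out}$ are the supremum norm on $\mathcal X$, and $\kappa=1$.
- (ii) They are the norms of $L^2(\mu)$ and $L^2(\mu_0)$, respectively, for probability measures satisfying $\mu_0P^t\le\kappa^2\mu$ for all $t\ge0$.

**Theorem 3.4 (Error propagation).** *Under Assumption 3.3, let $\eta_0,\dots,\eta_J$ be candidates with $\big\|\,\|\eta_{j+1}-\mathcal T\eta_j\|_k\big\|_{\rm in}\le\Delta$ for all $j<J$. Then, for every $\epsilon\in(0,1]$ and $p\ge0$,*

$$\big\|[\eta_J-\eta_\pi]_p\big\|_{\rm out}\lesssim\frac{\kappa\,(\Delta+\epsilon)\,\ell(\epsilon)^{d/2+p}}{1-\gamma}+B^{p+1}\gamma^{sJ}.$$

The proof, in Appendix A.4, follows the telescoping and change-of-measure argument of Munos and Szepesvári (2008), which Hong et al. (2024) applied to distributional residuals. Theorem 3.1 replaces the scale-sensitivity required there.

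**Remark 3.5 (Control).** Let $d=1$ and let the action set be finite. Let $Q_j$ be the mean of $\eta_j$. Suppose that each $\eta_{j+1}$ is uniformly within MMD $\epsilon\le1$ of the Bellman update of $\eta_j$ under a policy greedy for $Q_j$. The mean of that update is the Bellman optimality backup of $Q_j$. By Theorem 3.1 with $p=c=1$, the function $Q_{j+1}$ differs from this backup by $O(\epsilon\ell(\epsilon)^{3/2})$. The backup is a $\gamma$-contraction in supremum norm, so

$$\|Q_J-Q^*\|_\infty\lesssim\epsilon\,\ell(\epsilon)^{3/2}/(1-\gamma)+B\gamma^J .$$

## 4 CONSEQUENCES FOR ALGORITHMS

### 4.1 Statistical Error Bound

Let $(X_i,R_i,X_i')$, $i\le n$, be independent transitions with $X_i\sim\mu$ and next actions drawn from $\pi$. Given a finite class $\mathcal F$ of candidates and $\eta_0\in\mathcal F$, set

$$\eta_{j+1}\in\arg\min_{\eta\in\mathcal F}\ \sum_{i=1}^n\big\|\eta(X_i)-S_{R_i,\gamma}\,\eta_j(X_i')\big\|_k^2.\tag{4}$$

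This is the objective of Nguyen-Tang et al. (2021), used as a fitted distributional evaluation method in the sense of Hong et al. (2025). The inherent Bellman error of the class is

$$\epsilon_{\mathcal F}=\max_{\eta'\in\mathcal F}\min_{\eta\in\mathcal F}\big\|\,\|\eta-\mathcal T\eta'\|_k\big\|_{L^2(\mu)} .$$

**Theorem 4.1 (Rate of fitted MMD evaluation).** *Put $\ell_n=\ell(n^{-1/2})$.*

*(a) Under Assumption 3.3(ii), with probability at least $1-\delta$, for all $J\ge1$ and $p\ge0$,*

$$\big\|[\eta_J-\eta_\pi]_p\big\|_{L^2(\mu_0)}\lesssim\frac{\kappa\,\ell_n^{d/2+p}}{1-\gamma}\Big(\epsilon_{\mathcal F}+\sqrt{\frac{\log(2|\mathcal F|/\delta)}{n}}\Big)+B^{p+1}\gamma^{sJ}.$$

*(b) Let $p\ge1$ and $n\ge\max(n_0,B^{2d})$, where $n_0$ depends only on the kernel. There is a problem with $|\mathcal F|=2$, $\epsilon_{\mathcal F}=0$ and $\kappa^2=2$ in which, with probability $\gtrsim1$,*

$$\big\|[\eta_J-\eta_\pi]_p\big\|_{L^2(\mu_0)}\gtrsim n^{-1/2}\,\ell_n^{d/2+p}\qquad\text{for all }J\ge1 .$$

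Appendix B.1 contains the proof. For the Gaussian kernel and scalar rewards, with $\epsilon_{\mathcal F}=0$ and enough iterations, the worst-case value error of (4) therefore has order

$$n^{-1/2}(\log n/\log\log n)^{3/4}$$

in $n$. For a Matérn kernel it has order $n^{-1/2}$. Part (b) is a lower bound for the estimator (4), and measures the price of its loss function. It is not a minimax bound over all estimators.

### 4.2 Particle Approximations

The Gaussian kernel also has an advantage: few particles suffice to make the residual very small. Let $\mathcal X$ be finite. In particle dynamic programming, $\eta_{j+1}(x)$ is an MMD-closest point to $\mathcal T\eta_j(x)$ among the probability measures with $m$ particles in $\mathbb B$.

**Theorem 4.2 (Particle dynamic programming).** *Let $k(z,z')=e^{-|z-z'|^2/2}$, $p\ge0$ and $m\ge m_0(B,d,p)$. Then*

$$\limsup_{J\to\infty}\max_x\,[\eta_J(x)-\eta_\pi(x)]_p\le\frac1{1-\gamma}\times\begin{cases}\exp\big(-\frac1{5d}m^{1/d}\log m\big)&\text{with free weights},\\[2pt](\log m)^{2d+p}/m&\text{with equal weights}.\end{cases}$$

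The proof is in Appendix B.2. By comparison, the same procedure with the contractive energy distance can misestimate the second moment by $1/(12m^2)$ when $d=1$, even with free weights (Appendix C.2). To reach accuracy $\delta$ it then needs $m\gtrsim\delta^{-1/2}$. For fixed $B$ and $\gamma$, the Gaussian kernel needs only $O(\log(1/\delta)/\log\log(1/\delta))$ weighted particles.

**Remark 4.3 (Scope).** Our constants depend on $d$, and we assume bounded returns. Theorems 4.1 and 4.2 concern exact minimizers. Theorem 3.4 allows optimization error, but we do not analyze gradient descent or claim that the iterates converge to a single point.

## A PROOFS FOR SECTIONS 2 AND 3

We write $\|\nu\|_{\rm TV}$ for the total mass of $|\nu|$. Every $\nu\in\mathcal N$ has $\|\nu\|_{\rm TV}\le2$ and $\hat\nu(0)=0$.

### A.1 Properties Of The Spectrum And The Reach

For every $v\ge1$ other than the $u_j$, the number of indices with $u_j<v$ is $\lfloor q(v)\rfloor$. Integrating $q-1\le\lfloor q\rfloor\le q$ against $dv/v$ gives

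$$\prod_{j\ge1}\max\Big(1,\frac u{u_j}\Big)\le w(u)\quad(u\ge0),\qquad w(u)\le u\prod_{j\le N}\max\Big(1,\frac u{u_j}\Big)\quad(1\le u\le u_N).\tag{5}$$

Choose $s'>s$ and $u_*\ge1$ with $q\ge d/2+s'$ on $[u_*,\infty)$. For $u\ge1/2$ and $c\in(0,1]$, the definition of $w$ gives

$$w(u/c)\ge(2u_*c)^{-d/2-s'}w(u).$$

Hence

$$\int|\omega|^{2s}\lambda(\omega)\,d\omega<\infty,\qquad\lambda(\xi/c)\lesssim c^{d+2s}\lambda(\xi)\quad\text{for }|\xi|\ge1/2.\tag{6}$$

Since $w$ is nondecreasing, we also have $\lambda(\xi/c)\le\Lambda^2\lambda(\xi)$ for all $\xi$. A change of variables then gives

$$\|S_c\nu\|_k^2=c^{-d}\int|\hat\nu(\xi)|^2\lambda(\xi/c)\,d\xi\le\Lambda^2c^{-d}\|\nu\|_k^2.\tag{7}$$

The $u_j$ are nondecreasing, so $K(N)/N$ is nonincreasing and $N/u_N\le K(N)$. The function $\ell$ is nonincreasing. Replacing $N$ by $2N$ in (1) shows that

$$\ell(\epsilon^2)\le2\ell(\epsilon).\tag{8}$$

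### A.2 Proof Of Theorem 3.1

Put $E=\|\nu\|_k+\epsilon$. Choose $N$ with $K(N)+B\epsilon^{-1/N}\le2\ell$, and define

$$U=\frac N{2e\ell},\qquad\bar u_j=\min(u_j,U),\qquad W(u)=\prod_{j=1}^N\max\Big(1,\frac u{\bar u_j}\Big).$$

Since $N/u_N\le K(N)\le2\ell$, we have $U\le u_N$. The choice of $N$ and the bound $N!\ge(N/e)^N$ give

$$\frac{(BU)^N}{N!}\le\Big(\frac B{2\ell}\Big)^N\le\epsilon,\qquad\sum_{j=1}^N\frac1{\bar u_j}\le K(N)+\frac NU\le8\ell.\tag{9}$$

By (5) and the definition of $W$,

$$w(u)\le uW(u)\quad(1\le u\le U),\qquad W(u)=W(U)(u/U)^N\quad(u\ge U).\tag{10}$$

#### A.2.1 Growth At High Frequencies

**Lemma A.1.** *Let $C_d=2^{d+1}\sqrt d$. For real $\omega$ with $|\omega|\ge\max(1,U)$,*

$$|\hat\nu(\omega)|\lesssim E\,\ell^{d/2}\,|\omega|\,W(C_d|\omega|).$$

*Proof.* Let $F$ be the Taylor polynomial of $\hat\nu$ at $0$ of total degree less than $N$. By (9), for all real $\omega$,

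$$|\hat\nu(\omega)-F(\omega)|\le2(B|\omega|)^N/N!\le2\epsilon(|\omega|/U)^N.\tag{11}$$

Let $\|\cdot\|_\square$ be the $L^2$ norm for the uniform probability measure on $[-U/\sqrt d,U/\sqrt d]^d$. On this cube $|\omega|\le U$, and so $\lambda\ge\Lambda^{-1}w(U)^{-2}$. Using (11) and $U\ge1/(2e\ell)$, we get

$$\|F\|_\square\le\|\hat\nu\|_\square+2\epsilon\lesssim U^{-d/2}w(U)\|\nu\|_k+\epsilon\lesssim E\,\ell^{d/2}w(U).$$

Expand $F$ in the orthonormal products $\prod_i\sqrt{2a_i+1}\,\mathsf P_{a_i}(\sqrt d\,\omega_i/U)$ with $\sum_ia_i<N$, where $\mathsf P_j$ is the Legendre polynomial. We have $|\mathsf P_j(x)|\le(2\max(1,|x|))^j$ for real $x$, and $\sum_{j<N}(2j+1)=N^2$. Cauchy–Schwarz therefore gives, for $|\omega|\ge U$,

$$|F(\omega)|\le\|F\|_\square\,N^d\,(2\sqrt d\,|\omega|/U)^N\le\|F\|_\square\,(C_d|\omega|/U)^N .$$

For $|\omega|\ge\max(1,U)$, equation (10) gives $w(U)\le|\omega|W(U)$ and $W(U)(C_d|\omega|/U)^N=W(C_d|\omega|)$. Adding the remainder (11) proves the lemma. ∎

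#### A.2.2 A Pointwise Bound Near The Origin

**Lemma A.2.** *If $\xi,y\in\mathbb R^d$ satisfy $|\xi|\le1/2$ and $|y|\le1/\ell$, then $|\hat\nu(\xi-\mathrm iy)|\lesssim E\,\ell^{d/2}$.*

*Proof.* Let $V=V_1+\dots+V_N$, where the $V_j$ are independent and uniform on $[-h_j,h_j]^d$ with $h_j=2\sqrt d\,C_d/\bar u_j$. Let $\rho$ be the law of $V$. Apply $|\sin x/x|\le\min(1,1/|x|)$ to the largest coordinate of $\omega$, and use (9). This gives

$$|\hat\rho(\omega)|\le\frac1{W(2C_d|\omega|)},\qquad|V|\le16\,d\,C_d\,\ell.\tag{12}$$

Fix a smooth, compactly supported $\psi$ that equals $1$ on the ball of radius $1+16dC_d$. Put $f(z)=e^{y\cdot z}\psi(z/\ell)$. The functions $e^{v\cdot z}\psi(z)$ with $|v|\le1$ have a common support and uniformly bounded derivatives of each order. Hence

$$|\hat f(\omega)|\lesssim\ell^d(1+\ell|\omega|)^{-d-2}.\tag{13}$$

Since $B\le\ell$, we have $(f*\rho)(z)=e^{y\cdot z}\,\mathbb Ee^{-y\cdot V}$ for all $z\in\mathbb B$. Jensen's inequality gives $\mathbb Ee^{-y\cdot V}\ge1$. Apply Fourier inversion to $f*\rho$, multiply by $e^{\mathrm i\xi\cdot z}$, and integrate against $\nu$. We obtain

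$$|\hat\nu(\xi-\mathrm iy)|\le(2\pi)^{-d}\int\Phi(\omega)\,|\hat\nu(\omega)|\,d\omega,\qquad\Phi(\omega)=|\hat f(\xi-\omega)\,\hat\rho(\xi-\omega)|.\tag{14}$$

Let $G(\omega)=\ell^d(1+\ell|\omega-\xi|)^{-d-1}$, so that $\|G\|_{L^1}\lesssim1$ and $\|G\|_{L^2}\lesssim\ell^{d/2}$. By (13), $\Phi\lesssim G$ everywhere. If $|\omega|\ge1$ then $|\omega|\le2|\omega-\xi|$, and (12) and (13) give

$$\Phi(\omega)\lesssim\frac{G(\omega)}{|\omega|\,W(C_d|\omega|)}.\tag{15}$$

Split the integral in (14) at $|\omega|=\max(1,U)$.

- On the inner region, $\Phi\lesssim G/w\lesssim G\sqrt\lambda$. This uses $w=1$ on $[0,1]$, together with (10) and (15). By Cauchy–Schwarz, the contribution is $\lesssim\ell^{d/2}\|\nu\|_k$.
- On the outer region, Lemma A.1 and (15) bound the integrand by a constant times $E\ell^{d/2}G$. The contribution is $\lesssim E\ell^{d/2}$. ∎

#### A.2.3 Finalizing The Bound

Let $M\asymp E\ell^{d/2}$ be the bound in Lemma A.2. For a unit vector $\theta$, the entire function $\zeta\mapsto\hat\nu(\zeta\theta)$ vanishes at $0$. It is bounded by $M$ on the disc $|\zeta|\le1/(2\ell)$ and on the interval $[-1/2,1/2]$. Cauchy's estimate and the Schwarz lemma give

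$$[\nu]_j\le j!\,(2\ell)^jM\quad(j\ge1),\qquad|\hat\nu(\xi)|\le M\min(1,2\ell|\xi|)\le M(2\ell|\xi|)^s\quad(|\xi|\le1/2).\tag{16}$$

For $p\ge1$, expand $(\theta\cdot r+c\,\theta\cdot z)^p$. The constant term integrates to zero, and $|r|\le\ell$. Thus

$$[S_{r,c}\nu]_p\le\sum_{j=1}^p\binom pj\ell^{p-j}c^j[\nu]_j\lesssim c\,\ell^pM .$$

For $p=0$ the shift $r$ has no effect. Split the defining integral at $|c\omega|=1/2$, and use (16) and (6):

$$\|S_c\nu\|_k^2\le M^2(2c\ell)^{2s}\int|\omega|^{2s}\lambda(\omega)\,d\omega+c^{-d}\int_{|\xi|>1/2}|\hat\nu(\xi)|^2\lambda(\xi/c)\,d\xi\lesssim M^2(c\ell)^{2s}.$$

This gives the second branch of $\varphi_0$. The first branch is (7). ∎

### A.3 Proof Of Theorem 3.2

Put $D=d+p$, $c_0=1/(128eD^3)$, $\ell=\ell(\epsilon)$ and $L=\log(1/\epsilon)$.

#### A.3.1 Imitating A Distant Point Mass

**Lemma A.3.** *For $0<\tau\le c_0\ell$, there is a signed measure $\sigma$ on $[0,\min(\tau,B/D)]$ such that, for real $\omega$:*

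1. *$|\hat\sigma(\omega)-e^{\mathrm i\tau\omega}|\le\frac23\tau^2\omega^2$ whenever $\tau|\omega|\le1$;*
2. *$|\hat\sigma(\omega)|\le2w(|\omega|)^{1/D}$;*
3. *$\|\sigma\|_{\rm TV}\le\epsilon^{-1/(2D)}$.*

*Proof.* If $\ell\le128D^2B$, then $\tau\le B/D$ and $\sigma=\delta_\tau$ works. Assume from now on that $\ell>128D^2B$. By (2), this implies $L>0$.

*Building block.* Let $M=\lceil D\ell/B\rceil$. For an integer $n\ge2$ and a length $b\ge0$, put $h=b/(Mn)$ and

$$\sigma_{n,b}=\sum_{j=0}^{n-1}\binom{Mn}{j}(\delta_h-\delta_0)^{*j}.$$

This is Newton's formula for extrapolating to the point $b$. The measure is supported in $[0,b/M]$, and

$$\|\sigma_{n,b}\|_{\rm TV}\le2^n\sum_{j\le n}\binom{Mn}{j}\le(2eM)^n .$$

Its Fourier transform is the Taylor polynomial of $\zeta^{Mn}$ at $1$, evaluated at $\zeta=e^{\mathrm ih\omega}$. The $n$-th derivative of $\zeta^{Mn}$ is at most $(Mn)^n$ in modulus on the closed unit disc. Since $|\zeta-1|\le h|\omega|$, we get

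$$|\hat\sigma_{n,b}(\omega)-e^{\mathrm ib\omega}|\le\frac{(b|\omega|)^n}{n!}\le\Big(\frac{eb|\omega|}n\Big)^n.\tag{17}$$

*Choice of blocks.* Let $A=\log(\ell/(2B))$ and $N=\lceil L/A\rceil$. Then $B\epsilon^{-1/N}\le\ell/2$, so (1) forces $K(N)\ge\ell/2$. In particular $N\ge64D^2$, and therefore $N\le2L/A$.

Let $I\ge1$ be the largest integer with $2^{I+1}\le N/(8D)$. For $1\le i\le I$ set

$$n_i=2^i,\qquad U_i=u_{D2^{i+1}},\qquad b_i=\frac{n_i}{2eU_i}.$$

Since $N/(8D)<2^{I+2}\le N$ and $K(n)/n$ is nonincreasing, we have $K(2^{I+2})\ge\ell/(16D)$. Each of the $2Dn_i$ indices $j\in(D2^{i+1},D2^{i+2}]$ satisfies $1/u_j\le1/U_i$. Hence

$$\sum_{i=1}^Ib_i\ge\frac{K(D2^{I+2})-K(4D)}{4eD}\ge\frac{\ell/(16D)-4D}{4eD}\ge\frac{\ell}{128eD^2}\ge\tau .$$

Choose $\tau_i\in[0,b_i]$ with $\sum_i\tau_i=\tau$. Let $\sigma$ be the convolution of the measures $\sigma_{n_i,\tau_i}$. It is supported in $[0,\tau/M]\subset[0,\min(\tau,B/D)]$.

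*Property 1.* If $\tau|\omega|\le1$, then (17) shows that the $i$-th factor of $\hat\sigma$ is within $\tau_i^2\omega^2/2$ of $e^{\mathrm i\tau_i\omega}$. Therefore

$$|\hat\sigma(\omega)-e^{\mathrm i\tau\omega}|\le\prod_i(1+\tau_i^2\omega^2/2)-1\le e^{\tau^2\omega^2/2}-1\le\tfrac23\tau^2\omega^2 .$$

*Property 2.* By (17), the $i$-th factor has modulus at most

$$1+\Big(\frac{|\omega|}{2U_i}\Big)^{n_i}\le(1+2^{-n_i})\max\Big(1,\frac{|\omega|}{U_i}\Big)^{n_i},$$

and $\prod_i(1+2^{-n_i})\le2$. Each of the $Dn_i$ indices $j\in(D2^i,D2^{i+1}]$ satisfies $u_j\le U_i$, and these index sets are disjoint. By (5),

$$\prod_i\max(1,|\omega|/U_i)^{Dn_i}\le w(|\omega|).$$

*Property 3.* We have $2eM\le4eD\ell/B\le(\ell/(2B))^2=e^{2A}$ and $\sum_in_i\le N/(8D)$. Thus

$$\log\|\sigma\|_{\rm TV}\le\frac{2AN}{8D}\le\frac L{2D}.\qquad∎$$

#### A.3.2 Construction Of The Pair

Property 1 shows that $\sigma$ has mass $1$ and mean $\tau$. Since $0.95|x|\le|e^{\mathrm ix}-1|\le|x|$ for $|x|\le1$, it also gives

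$$\tau|\omega|/4\le|\hat\sigma(\omega)-1|\le2\tau|\omega|\qquad(\tau|\omega|\le1).\tag{18}$$

Let $g$ be the signed measure with density $z\mapsto\sigma((z,\infty))$ on $[0,\min(\tau,B/D)]$. By Fubini's theorem, $\hat g(\omega)=(\hat\sigma(\omega)-1)/(\mathrm i\omega)$ and $\hat g(0)=\tau$. Define

$$\nu=a\,\big[(\sigma-\delta_0)^{*p}*g\big]\otimes g^{\otimes(d-1)},\qquad a=\Lambda^{-1/2}6^{-D}\epsilon\,\tau^{-d/2},$$

so that

$$\hat\nu(\omega)=a\,(\hat\sigma(\omega_1)-1)^p\prod_{i=1}^d\hat g(\omega_i).\tag{19}$$

*Membership in $\mathcal N$.* The measure $\nu$ has mass zero. Its support lies in $[0,(p+1)B/D]\times[0,B/D]^{d-1}\subset\mathbb B$. Since $\|g\|_{\rm TV}\le\sqrt{\tau B}\,\|\sigma\|_{\rm TV}$, Property 3 gives

$$\|\nu\|_{\rm TV}\le a\,2^p(\tau B)^{d/2}\epsilon^{-1/2}\le(\epsilon B^d)^{1/2}\le1 .$$

Let $\nu_-$ be the negative part of $\nu$. Then $\alpha=\nu_-+(1-\nu_-(\mathbb B))\delta_0$ and $\alpha+\nu$ are probability measures on $\mathbb B$.

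*Size in MMD.* Property 2 and (18) give

$$|\hat\sigma(x)-1|\le3w(|x|)^{1/D},\qquad|\hat g(x)|\le3w(|x|)^{1/D}\min(\tau,1/|x|).$$

The product (19) has $D$ such factors, and $w$ is nondecreasing. Also, $\lambda$ vanishes wherever $w=\infty$, and $\int\min(\tau,1/|x|)^2dx=4\tau$. Hence

$$\|\nu\|_k^2\le\Lambda\,a^2\,9^D(4\tau)^d\le\epsilon^2 .$$

*Moment.* As $x\to0$, we have $\hat\nu(x,0,\dots,0)=a\tau^d(\mathrm i\tau x)^p+O(|x|^{p+1})$. Thus

$$\int z_1^p\,d\nu=p!\,a\,\tau^{d+p}\gtrsim\epsilon\,\tau^{d/2+p}.$$

*Rescaling.* If $c\tau\le1$ and $|\omega|\le1$, then (18) and (19) give

$$|\hat\nu(c\omega)|\ge a\,(c\tau|\omega_1|/4)^p(\tau/4)^d .$$

On the unit ball $\lambda\ge1/\Lambda$. Integrating over it gives $\|S_c\nu\|_k\gtrsim\epsilon\tau^{d/2}(c\tau)^p$. ∎

### A.4 Proof Of Theorem 3.4

Start the process at $x$. Let $X_t$ be the pair reached after $t$ steps, and let $G_t$ be the discounted sum of the first $t$ rewards, so that $|G_t|\le B$. For any candidates $\eta$ and $\eta'$,

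$$(\mathcal T^t\eta-\mathcal T^t\eta')(x)=\mathbb E\big[S_{G_t,\gamma^t}\big(\eta(X_t)-\eta'(X_t)\big)\big].\tag{20}$$

Each $[\cdot]_p$ is a supremum of absolute values of linear functionals. Jensen's inequality and Theorem 3.1 therefore give, pointwise on $\mathcal X$,

$$[\mathcal T^t\eta-\mathcal T^t\eta']_p\lesssim\ell^{d/2+p}\varphi_p(\gamma^t)\,\big(P^t\|\eta-\eta'\|_k+\epsilon\big),\qquad\ell=\ell(\epsilon).\tag{21}$$

In both cases of Assumption 3.3, $\|P^tf\|_{\rm out}\le\kappa\|f\|_{\rm in}$ and $\kappa\ge1$. Now write

$$\eta_J-\eta_\pi=\sum_{t=0}^{J-1}\big(\mathcal T^t\eta_{J-t}-\mathcal T^t\mathcal T\eta_{J-t-1}\big)+\big(\mathcal T^J\eta_0-\mathcal T^J\eta_\pi\big).$$

By (21), the sum contributes at most a constant times $\kappa(\Delta+\epsilon)\ell^{d/2+p}\sum_{t\ge0}\varphi_p(\gamma^t)$. For $p\ge1$ the last series equals $1/(1-\gamma)$. For $p=0$, split it according to whether $\gamma^t\ell\ge1$. Both parts are geometric with largest term at most $1$, so

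$$\sum_{t\ge0}\varphi_0(\gamma^t)\le\frac1{1-\gamma^{d/2}}+\frac1{1-\gamma^s}\le\frac{2+1/s}{1-\gamma}.$$

It remains to bound the initial term. For $\nu\in\mathcal N$ we have $|\hat\nu(c\omega)|\le2\min(1,cB|\omega|)$, so (6) gives $[S_{r,c}\nu]_0\lesssim(cB)^s$. For $p\ge1$ and $|r|\le B$, the function $z\mapsto(\theta\cdot(r+cz))^p$ oscillates by at most $p(2B)^pc$ on $\mathbb B$. By (20), the initial term is $\lesssim B^{p+1}\gamma^{sJ}$. ∎

### A.5 Proof Of Theorem 2.2

For the upper bound, apply Theorem 3.4 to the constant sequence $\eta_j=\eta$ with $\Delta=\epsilon$, and let $J\to\infty$.

For the lower bound, put $\epsilon'=\epsilon/(1-\gamma)$ and $\ell'=\ell(\epsilon')$. The hypothesis gives $\epsilon'\le B^{-d}$ and $\epsilon'\le\sqrt\epsilon$. By (8), $\ell'\ge\ell(\epsilon)/2$. Take $\nu=\beta-\alpha$ from Theorem 3.2 at level $\epsilon'$, with moment order $\max(p,1)$ and $\tau=c_0\ell'$.

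Consider the following MDP with a single action.

- For each $z\in\mathbb B$, an absorbing state $\bar x_z$ pays $(1-\gamma)z$ at every step.
- State $x_0$ draws $Z\sim\alpha$, pays $(1-\gamma)Z$, and moves to $\bar x_Z$.
- For $t\ge1$, state $x_t$ pays $0$ and moves to $x_{t-1}$.

Then $\eta_\pi(\bar x_z)=\delta_z$ and $\eta_\pi(x_t)=S_{\gamma^t}\alpha$.

Let $H=\lfloor1/(1-\gamma)\rfloor$. Since $\gamma\ge1/2$, we have $\gamma^H\ge1/4$ and $1/H\le2(1-\gamma)$. With $c_1=1/(2^{d+1}\Lambda)$, define

$$\eta(\bar x_z)=\delta_z,\qquad\eta(x_t)=S_{\gamma^t}\big(\alpha+c_1\min(1,t/H)\,\nu\big).$$

This is a candidate, because the measure in parentheses is a mixture of $\alpha$ and $\beta$. Its residual vanishes except at $x_1,\dots,x_H$. At those states, (7) bounds it by

$$\frac{c_1}H\|S_{\gamma^t}\nu\|_k\le2(1-\gamma)\,c_1\,\Lambda\,2^d\epsilon'=\epsilon .$$

For $p\ge1$, the error at $x_H$ is at least

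$$c_14^{-p}\int z_1^p\,d\nu\gtrsim\epsilon'\ell'^{\,d/2+p}.$$

For $p=0$, let $t$ be the least integer with $\gamma^t\le1/(4\ell')$. Then $t\ge H$ and $c_0/8\le\gamma^t\tau\le1$. The error at $x_t$ is

$$c_1\|S_{\gamma^t}\nu\|_k\gtrsim\epsilon'\ell'^{\,d/2}.\qquad∎$$

## B PROOFS FOR SECTION 4

### B.1 Proof Of Theorem 4.1

Let $k_0=k(0,0)$. Every probability measure has $\|\cdot\|_k$-norm at most $\sqrt{k_0}$.

#### B.1.1 Upper Bound

Fix $\eta,\eta'\in\mathcal F$. Put $Y=S_{R,\gamma}\eta'(X')$, whose conditional mean given $X$ is $\mathcal T\eta'(X)$. Define

$$\Xi=\|\eta(X)-Y\|_k^2-\|\mathcal T\eta'(X)-Y\|_k^2,\qquad\mathcal R(\eta,\eta')=\mathbb E\|\eta(X)-\mathcal T\eta'(X)\|_k^2 .$$

Then $\mathbb E\,\Xi=\mathcal R(\eta,\eta')$. Moreover,

$$|\Xi|\le4\sqrt{k_0}\,\|\eta(X)-\mathcal T\eta'(X)\|_k\le8k_0,$$

so $\mathbb E\,\Xi^2\le16k_0\mathcal R(\eta,\eta')$.

Apply Bernstein's inequality and a union bound over pairs. With probability at least $1-\delta$, every sample mean $\bar\Xi(\eta,\eta')$ satisfies

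$$|\bar\Xi(\eta,\eta')-\mathcal R(\eta,\eta')|\le\tfrac12\mathcal R(\eta,\eta')+\iota,\qquad\iota\lesssim\frac{\log(2|\mathcal F|/\delta)}n .$$

The iterate $\eta_{j+1}$ minimizes $\bar\Xi(\cdot,\eta_j)$ over $\mathcal F$. Comparing it with the minimizer of $\mathcal R(\cdot,\eta_j)$ gives

$$\mathcal R(\eta_{j+1},\eta_j)\le3\epsilon_{\mathcal F}^2+4\iota\qquad\text{for all }j .$$

Theorem 3.4 with $\epsilon=n^{-1/2}$ proves part (a).

#### B.1.2 Lower Bound

Let $\mathbf e$ be the first coordinate vector, $\zeta=\delta_{\mathbf e}-\delta_0$, and $v=\|\zeta\|_k>0$. Take $\nu=\beta-\alpha$ from Theorem 3.2 with $\epsilon=n^{-1/2}$ and $\tau=c_0\ell_n$. Define

$$\alpha'=\tfrac14\delta_0+\tfrac14\delta_{\mathbf e}+\tfrac12\alpha,\qquad\nu'=n^{-1/2}\zeta+\tfrac12\min(1,v)\,\nu .$$

For $n\ge16$, the measure $\alpha'+\nu'$ is a probability measure. By construction,

$$\|\nu'\|_k\le\frac{3v}{2\sqrt n},\qquad\langle\nu',\zeta\rangle_k\ge\frac{v^2}{2\sqrt n},\qquad[\nu']_p\gtrsim n^{-1/2}\ell_n^{d/2+p}.\tag{22}$$

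Use the states $x_0$ and $\bar x_z$ of Appendix A.5, now with $Z\sim\alpha'$. Let $\mu_0=\delta_{x_0}$, and let $\mu$ be the equal mixture of $\mu_0$ and the law of $\bar x_Z$. Assumption 3.3(ii) holds with $\kappa^2=2$.

Let $\mathcal F=\{\eta_\pi,\eta'\}$, where $\eta'$ agrees with $\eta_\pi$ except that $\eta'(x_0)=\alpha'+\nu'$. No transition enters $x_0$. Hence $\mathcal T\eta'=\eta_\pi$ and $\epsilon_{\mathcal F}=0$, and the objective (4) is the same at every iteration. Its target at $X_i=x_0$ is $\delta_{Z_i}$.

Put $f(z)=\sqrt n\,\langle\nu',\delta_z-\alpha'\rangle_k$. By (22), the objective at $\eta_\pi$ minus the objective at $\eta'$ is at least

$$\frac2{\sqrt n}\sum_{i=1}^n\mathbf 1\{X_i=x_0\}f(Z_i)-\frac94v^2.\tag{23}$$

The function $f$ has mean zero under $\alpha'$. It satisfies $|f|\le3v\sqrt{k_0}$ and $f(\mathbf e)-f(0)\ge v^2/2$. Since $\alpha'$ gives mass at least $1/4$ to each of $0$ and $\mathbf e$, the summands in (23) have variance at least $v^4/64$. They are also independent, centered and uniformly bounded.

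By the Berry–Esseen theorem, (23) is positive with probability $\gtrsim1$ once $n\ge n_0$. On this event $\eta_J=\eta'$ for all $J\ge1$, and (22) gives part (b). ∎

### B.2 Proof Of Theorem 4.2

There are at most $N^d-1$ nonconstant monomials of total degree less than $N$. By Carathéodory's theorem, any probability measure on $\mathbb B$ has the same moments of these degrees as some probability measure with at most $N^d$ atoms in $\mathbb B$. Their difference $\nu$ satisfies $|\hat\nu(\omega)|\le2(B|\omega|)^N/N!$.

Here $\lambda$ is the standard normal density, so $\int|\omega|^{2N}\lambda(\omega)\,d\omega\le(d+2N)^N$. Therefore

$$\|\nu\|_k\le2\Big(\frac{eB\sqrt{d+2N}}N\Big)^N\le N^{-N/3}\qquad\text{for }N\ge N_0(B,d).\tag{24}$$

*Free weights.* Take $N=\lfloor m^{1/d}\rfloor$. By (24), Theorem 3.4 applies in supremum norm with $\Delta=\epsilon=N^{-N/3}$. By (2), the factor $\ell(\epsilon)^{d/2+p}$ grows at most polynomially in $N$. For large $m$, the limiting error is at most $N^{-N/4}/(1-\gamma)$, which gives the first bound.

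*Equal weights.* Take $N=\lceil\log m\rceil$, so that (24) is at most $1/m$ for large $m$. Round each of the at most $N^d$ weights up or down to a multiple of $1/m$, keeping their sum equal to $1$. This gives $m$ equally weighted particles, some of which coincide. Since $\|\delta_z\|_k=1$, rounding changes the measure by at most $N^d/m$ in MMD.

Apply Theorem 3.4 with $\Delta=(N^d+1)/m$ and $\epsilon=1/m$. By (2), for large $m$ the limiting error is

$$\lesssim\frac{(\log m)^{3d/2+p}}{(1-\gamma)\,m},$$

which gives the second bound. ∎

## C SUPPORTING RESULTS

### C.1 Verification Of Table 2

*Matérn and Laplace kernels.* With smoothness $a$, we have $\lambda\propto(1+|\omega|^2)^{-a-d/2}$. The Laplace kernel is the case $a=1/2$. Take $q\equiv a+d/2$. Then $K$ is bounded, so $\ell\asymp B$.

*Inverse multiquadric kernels.* The spectral density is proportional to $|\omega|^{a-d/2}\mathsf K_{a-d/2}(|\omega|)$, where $\mathsf K$ is the modified Bessel function of the second kind. For $a>d/2$ this is comparable to $(1+|\omega|)^{a-(d+1)/2}e^{-|\omega|}$. Take

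$$q(u)=\tfrac12\max\{0,\ u-a+(d+1)/2\}.$$

Then $u_j\asymp j$ and $K(N)\asymp\log(1+N)$. The choice $N=\lfloor L\rfloor+1$ gives $\ell\lesssim B+\log(2+L)$. Conversely, every $N$ satisfies $N\ge\sqrt L$ or $e^{L/N}\ge e^{\sqrt L}$, which gives the matching lower bound.

*Gaussian and band-limited kernels.* For a finite Gaussian mixture with smallest bandwidth $h$, we have $\lambda\asymp e^{-h^2|\omega|^2/2}$. Take $q(u)=h^2u^2/2$, so that $u_j\asymp\sqrt j$ and $K(N)\asymp N^{1/2}$. For the band-limited kernel take $q\equiv\infty$, so that $K(N)=N$.

In both cases $\ell\asymp\inf_N\{N^b+Be^{L/N}\}$, with $b=1/2$ or $b=1$. Put $x=L/B^{1/b}$. If $x\le e$, the choice $N=\lceil B^{1/b}\rceil$ gives $\ell\asymp B$. Otherwise let $N_*=L/\log x$, so that $N_*^b=B(x/\log x)^b$.

- For $N\ge N_*$, the first term is at least $N_*^b$.
- For $N\le N_*$, the second term is at least $Bx\ge N_*^b$.
- For $N=\lceil4N_*\rceil$, the sum is $\lesssim N_*^b+Bx^{1/4}\lesssim N_*^b$.

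Hence $\ell\asymp N_*^b$, as stated in Table 2.

### C.2 Particles Under The Energy Distance

Let $d=1$ and $B\ge1/(1-\gamma)$. Consider a state that pays a reward uniform on $[0,1]$ and moves to an absorbing state with zero reward. Initialize the absorbing state at $\delta_0$. The Bellman target at the first state is then uniform on $[0,1]$ at every iteration.

In one dimension, the energy distance is twice the squared $L^2$ distance between distribution functions. An optimal approximation is supported in $[0,1]$, since clipping reduces this distance. For its distribution function $F$,

$$\int_0^1(F(z)-z)^2\,dz=\int_0^1(F^{-1}(u)-u)^2\,du .$$

Indeed, both sides equal the integral of $2|u-z|$ over the region between the graph of $F$ and the diagonal.

If the particle weights are $h_1,\dots,h_m$, the right-hand side is at least $\sum_ih_i^3/12\ge1/(12m^2)$. Equality holds only for equal weights at the points $(2i-1)/(2m)$. That distribution has second moment $1/3-1/(12m^2)$, while the true second moment is $1/3$.
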